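# State–Adjoint Weights Remove the Logarithms from BDDC at Triple Cross Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** BDDC preconditioners for elliptic optimal control average the state and the adjoint separately. We ask what is gained when the nodal weights may mix them. For distributed control with box constraints, $L^1$-sparsity and Moreau–Yosida regularized state constraints, we give explicit $2\times2$ weights that cancel the cross-point singularity behind the usual factor $(1+\log(H/h))^2$. We assume a rectangular domain, a quasi-uniform mesh, and convex, shape-regular subdomains whose interfaces meet the boundary at right angles. Exactly three subdomains must meet at each cross point, with angles of at least $62^\circ$. After balancing with $O(k)$ coarse functions per subdomain, GMRES in the dual energy norm converges at a rate independent of $h$, $H$ and the active sets. Here $k$ must exceed a threshold that depends on $H$ and the problem parameters, but not on $h$. A real variant gives a bounded condition number for the Poisson problem. Conversely, for the Laplacian with boundedly many coarse functions per subdomain, we prove a lower bound $c\log^2(H/h)$ for all real subdomain-local scalings. It also holds for all complex ones if at least four subdomains meet at every cross point.

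## 1. Introduction

We construct nodal weights for which a Balancing Domain Decomposition by Constraints (BDDC) preconditioner [8] has a mesh-independent convergence rate on the Newton systems of elliptic optimal control. Let $\Omega\subset\mathbb R^2$ be a rectangle. For a target $y_d$, bounds $y_a\le y_b$ and $u_a\le u_b$, and parameters $\alpha>0$, $\beta,\sigma\ge0$, $\gamma\in(0,\infty]$, the model problem is

$$
\begin{gathered}
\min_{y,u}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}+\tfrac1{2\gamma}\|\operatorname{dist}(y,[y_a,y_b])\|_{L^2}^2\\
\text{subject to}\quad -\Delta y+\sigma y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b .
\end{gathered}\tag{1.1}
$$

Each semi-smooth Newton step leads to a symmetric indefinite system for the state $y$ and the adjoint $p$. Antil, Kirk and Rakhimov [1] formulate a BDDC preconditioner $\mathcal W\widehat{\mathcal S}_\Gamma^{-1}\mathcal W^\star$ for this system in function space.

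Two features of their construction motivate this paper. First, it requires a bounded averaging operator $\mathcal W$, whereas the norm of nodal averaging grows like $\log(H/h)$ at cross points. Here $H$ is the subdomain size and $h$ the mesh size. Second, their definition allows any left inverse $\mathcal W$ of the conforming injection, but their injectivity result and their computations use operators that act on $y$ and $p$ separately. We therefore ask:

> Can nodal weights that mix the state and the adjoint give a uniformly bounded preconditioner, even though the averaging operator itself is not uniformly bounded?

For positive definite problems this cannot happen, because the largest preconditioned eigenvalue is the squared norm of the averaging operator. For an indefinite form, the unbounded part of the averaging can point in a direction on which the form vanishes. We show that this can be arranged at triple points, and that it cannot be combined with uniform coercivity at quadruple points.

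### 1.1. Logarithms in domain decomposition preconditioners

For the Laplacian, BDDC has condition number $O((1+\log(H/h))^2)$ [17]. Brenner and Sung proved that such bounds are sharp for the classical two-dimensional methods [3, 4]. The logarithm can be reduced by enlarging the coarse space, either geometrically [2] or adaptively [20]. Preconditioners of other types avoid it through overlapping vertex spaces [23] or multilevel interface bases [24].

At the continuous level, cross points make the Neumann–Neumann method ill posed. Chaouqui, Gander and Santugini-Repiquet [5] repair it with a local coarse correction. Chaudet-Dumas and Gander [6] treat four squares by an even–odd splitting with mixed transmission conditions. For optimized Schwarz methods, Claeys and Parolin [7] use a nonlocal exchange operator. In our method the subdomain problems are the standard ones, and the averaging remains pointwise.

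### 1.2. Preconditioners for optimality systems

Heinkenschloss and Nguyen [11] introduced Neumann–Neumann preconditioners whose local problems are coupled optimality systems. Liu and Zhang [15] proved GMRES bounds for BDDC in unconstrained control, and Tu, Zeng and Zhang [25] did so for complex reaction–diffusion problems. Both analyses use real weights, require small subdomains, and give bounds that grow with $\log(H/h)$. For problem (1.1), the convergence theory is left open in [1]. We are not aware of earlier work that uses complex or state–adjoint mixing weights to cancel cross-point singularities.

### 1.3. Contributions

- We give explicit complex weights, determined by the angles at a triple point, that act on $y+\mathrm ip$ after a fixed rescaling of $y$ and $p$ (Section 3.1).
- We prove a GMRES rate independent of $h$, $H$ and the active sets (Theorem 3.3). The result requires the geometric Assumption 2.1 and a balancing step with $O(k)$ functions per subdomain, where $k\ge k_0(1+(\kappa+\sigma)H^2)$ and $\kappa=((1+\gamma^{-1})/\alpha)^{1/2}$.
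- Under the same geometric assumption and for $k\ge k_0$, we obtain a real positive definite preconditioner for the Poisson problem with bounded condition number (Corollary 3.4).
- We show for the Laplacian that both the complex weights and the triple points are needed. If either is given up, a subdomain-local scaling with $n$ coarse functions per subdomain has condition number at least $c\log^2(H/h)/(1+n)^2$ (Theorem 5.1 and Corollary 5.2).

The Cartesian partitions used in [1] fall under the lower bound. Shifting every second row by half a subdomain gives a partition covered by the upper bound. We do not compute $k_0$, and we report no numerical experiments.

The proofs use several classical tools: balancing [16, 13], Mellin analysis of corners [14], superapproximation [19], and the treatment of lower-order terms by duality [21].

### 1.4. Outline

Section 2 describes the interface problem. Section 3 defines the preconditioner, states the main result and analyzes a single triple point. Section 4 contains the convergence proof, Section 5 the lower bounds, and Section 6 concluding remarks. Appendix A collects estimates on convex polygons.

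## 2. The interface problem

We first fix the partition and then write the Newton system in complex form.

### 2.1. Partition and finite element spaces

Let $\Omega$ be partitioned into convex polygons $\Omega_1,\dots,\Omega_N$ with interface $\Gamma$. An *edge* is the relative interior of a segment $\overline\Omega_i\cap\overline\Omega_j$ of positive length. A *cross point* is an endpoint of an edge that lies in $\Omega$. The partition is resolved by a shape-regular, quasi-uniform triangulation with maximal element diameter $h$.

**Assumption 2.1 (Partition).**

- (A1) Each $\Omega_i$ has diameter at most $H$ and contains a disc of radius $c_0H$. Each edge has length at least $c_0H$. The sides of $\Omega$ have length at least $4H$.
- (A2) Edges that reach $\partial\Omega$ meet it at a right angle.
- (A3) Exactly three subdomains meet at each cross point, each with an angle of at least $62^\circ$.

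Angles of $180^\circ$ are allowed, so brick-wall partitions are included. The constants $c$ and $C$, and those implied by $\simeq$, depend only on $c_0$ and the mesh regularity. By (A1), each subdomain has boundedly many edges, and edges with disjoint closures are at least $cH$ apart.

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions, and let $V_{i,h}$ be its restriction to $\Omega_i$. The primal constraints are the edge means: $\widehat V_h\subset\prod_iV_{i,h}$ consists of the functions whose jumps have mean zero on every edge. We write

$$a(v,w)=\sum_i a_i(v,w),\qquad a_i(v,w)=\int_{\Omega_i}\nabla v\cdot\nabla w .$$

All forms are extended to complex functions *bilinearly*, without conjugation.

Let $S$ and $\widehat S$ be the interface Schur complements of $a$ on $V_h$ and $\widehat V_h$. For interface functionals $f(v)=\sum_xf_xv(x)$, summed over the interface nodes, we set

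$$(f,f')_*:=\operatorname{Re}\overline{f'}(S^{-1}f),\qquad \|f\|_*^2:=(f,f)_* .$$

For real $f$, this gives $\|f\|_*=\sup_{v\in V_h}f(v)/\|\nabla v\|$.

### 2.2. The Newton system in complex form

We use the discretization of [1, Section 5.1], with cellwise constant controls. Eliminating the control and its multiplier cell by cell leaves the form

$$\mathcal K\big((y,p),(v,q)\big)=a_\sigma(y,q)+a_\sigma(p,v)+L(y,v)-G(p,q),\qquad a_\sigma:=a+\sigma M .$$

Here $M$ is the lumped mass form. The form $L$ is the lumped mass form with coefficient $1+\gamma^{-1}$ at the active state nodes and $1$ elsewhere. The form $G$ is $\alpha^{-1}$ times the $L^2$ product of the cell means over the inactive control cells.

We take $\lambda y$ and $p/\lambda$ as new unknowns, with $\lambda^4=\alpha(1+\gamma^{-1})$, and keep the same letters. Then

$$0\le L(v,v),\ G(v,v)\le C\kappa\|v\|_{L^2}^2,\qquad \kappa:=\big((1+\gamma^{-1})/\alpha\big)^{1/2}.\tag{2.1}$$

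Nothing else about the active sets will be used.

Identify $(y,p)$ with $z=y+\mathrm ip$, and $(v,q)$ with $z'=v+\mathrm iq$. Then

$$\mathcal K(z,z')=\operatorname{Im}a_\sigma(z,z')+B(z,z'),\qquad B(z,z'):=L(y,v)-G(p,q).\tag{2.2}$$

Every real functional on pairs can be written uniquely as $z\mapsto\operatorname{Im}f(z)$ with $f$ complex linear. We identify it with $f$.

**Lemma 2.2 (Well-posedness; cf. [1]).** *For every real subspace $Y\subset\widehat V_h$, the form $\mathcal K$ is nonsingular on $Y+\mathrm iY$.*

*Proof.* Testing a null vector $z$ with $\bar z$ gives $L(y,y)+G(p,p)=0$. Hence $B(z,\cdot)=0$, and so $a_\sigma(z,\cdot)=0$ on $Y$. Since $a_\sigma$ is positive definite on $\widehat V_h$, we get $z=0$. ∎

In particular, the interface Schur complements $\mathcal S_\Gamma$ and $\widehat{\mathcal S}_\Gamma$ of $\mathcal K$ exist and are invertible.

## 3. BDDC with state–adjoint weights

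This section defines the weights and the preconditioner, and shows how the cancellation works at one cross point.

### 3.1. The weights

Number the three subdomains at a cross point $\nu$ as $1,2,3$, in either cyclic order. Let $\omega_i$ be their angles and put $m_i:=\omega_i/2\pi$. Set $\epsilon_{12}=\epsilon_{23}=\epsilon_{31}=1$ and $\epsilon_{ji}=-\epsilon_{ij}$. Near $\nu$, the weight of $\Omega_i$ on the edge shared with $\Omega_j$ is

$$d_{ij}:=\frac{m_i+\mathrm i\,\epsilon_{ij}\sqrt{m_1m_2m_3}}{m_i+m_j}.\tag{3.1}$$

For three equal angles, $d_{ij}=\frac12\pm\frac{\mathrm i}{2\sqrt3}$.

**Lemma 3.1 (Weight identities).** *For $\{i,j,l\}=\{1,2,3\}$,*

$$d_{ij}+d_{ji}=1,\qquad d_{ij}d_{il}=m_i,\qquad \frac{d_{ij}^2}{m_i}+\frac{d_{ji}^2}{m_j}=1.\tag{3.2}$$

*Moreover, $\operatorname{Re}d_{ij}\ge\frac16$ and $|\operatorname{Im}d_{ij}|\le0.998\operatorname{Re}d_{ij}$.*

*Proof.* The first identity is immediate. The second follows from $\epsilon_{il}=-\epsilon_{ij}$ and $(m_i+m_j)(m_i+m_l)=m_i+m_jm_l$. In the third, the imaginary parts cancel, and the real part is $(m_i+m_j)(1-m_l)/(m_i+m_j)^2=1$.

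Finally, $\operatorname{Re}d_{ij}\ge m_i\ge 62/360$, and

$$\frac{|\operatorname{Im}d_{ij}|}{\operatorname{Re}d_{ij}}=\sqrt{\frac{m_jm_l}{m_i}}\le\frac{1-m_i}{2\sqrt{m_i}}<0.998 .\qquad∎$$

We extend these values to a function $d_i$ on $\partial\Omega_i\cap\Gamma$.

- On an edge joining two cross points, $d_i$ takes the values (3.1) on the two outer thirds and is affine on the middle third.
- On an edge that reaches $\partial\Omega$, it is constant.
- At a cross point itself, $d_i=m_i$.

The two inequalities of Lemma 3.1 survive interpolation. Hence $b_i:=(\operatorname{Re}d_i^2)^{1/2}$ satisfies $b_i\simeq1$. On each edge, $d_i$ and $b_i$ have Lipschitz constant at most $C/H$.

The averaging operator is

$$(Wz)(x):=\sum_{i:\ x\in\partial\Omega_i}d_i(x)z_i(x).$$

It reproduces continuous functions. Acting on real pairs $(y,p)$, it is denoted by $\mathcal W$ and has the nodal weights

$$\begin{bmatrix}\operatorname{Re}d_i&-\operatorname{Im}d_i\\ \operatorname{Im}d_i&\operatorname{Re}d_i\end{bmatrix}.$$

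We set $\mathcal P_W:=\mathcal W\widehat{\mathcal S}_\Gamma^{-1}\mathcal W^\star$ and $P:=W\widehat S^{-1}W^\top$. The operator $P$ is complex symmetric.

### 3.2. The balanced preconditioner

Let $k$ be a positive multiple of $3$, and divide every edge into $k$ equal *parts*. The real coarse space $V_c$ is spanned by

- the nodal basis vectors of the interface nodes within distance $kh$ of a cross point;
- for each edge $e$, the vectors that vanish off $e$ and, at the nodes of $e$, agree with a continuous function that is affine on each part.

It has $O(k)$ dimensions per subdomain. Let $X_c:=V_c+\mathrm iV_c$, and denote the annihilators by $V_c^\circ$ and $X_c^\circ$.

By Lemma 2.2, applied to the functions in $V_h$ with trace in $V_c$, the restriction of $\mathcal S_\Gamma$ to $X_c$ is invertible. Let $\mathcal P_c$ be the corresponding Galerkin solution operator.

**Definition 3.2 (Preconditioner).**

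$$\mathcal P:=\mathcal P_c+(I-\mathcal P_c\mathcal S_\Gamma)\,\mathcal P_W\,(I-\mathcal S_\Gamma\mathcal P_c).\tag{3.3}$$

This is the usual balancing construction [16, 13]. It is also a BDDC operator in the sense of [1]. Indeed, let $R$ be the conforming injection and put $\mathcal W':=\mathcal P_cR^\star\widehat{\mathcal S}_\Gamma+(I-\mathcal P_c\mathcal S_\Gamma)\mathcal W$. Then $\mathcal W'R=I$ and $\mathcal P=\mathcal W'\widehat{\mathcal S}_\Gamma^{-1}\mathcal W'^\star$.

**Theorem 3.3 (Uniform convergence).** *Let Assumption 2.1 hold. There are constants $k_0,c_*,C_*>0$, depending only on $c_0$ and the mesh regularity, with the following property. If*

$$k\ge k_0\big(1+(\kappa+\sigma)H^2\big),\tag{3.4}$$

*then, for all active sets, $T:=\mathcal S_\Gamma\mathcal P$ is the identity on $\mathcal S_\Gamma X_c$, maps $X_c^\circ$ into itself, and satisfies*

$$(Tf,f)_*\ge c_*\|f\|_*^2,\qquad\|Tf\|_*\le C_*\|f\|_*\qquad\forall f\in X_c^\circ.\tag{3.5}$$

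*Consequently, right-preconditioned GMRES for $\mathcal S_\Gamma x=g_\Gamma$, run in the inner product $(\cdot,\cdot)_*$ from $x_0=\mathcal P_cg_\Gamma$, has residuals*

$$\|r_n\|_*\le(1-c_*^2/C_*^2)^{n/2}\|r_0\|_* .\tag{3.6}$$

**Corollary 3.4 (Poisson problem).** *Let Assumption 2.1 hold and let $k\ge k_0$. In (3.3), replace $\mathcal S_\Gamma$ by $S$, $X_c$ by $V_c$, and $\mathcal P_W$ by*

$$\operatorname{Re}P=(\operatorname{Re}W)\widehat S^{-1}(\operatorname{Re}W)^\top-(\operatorname{Im}W)\widehat S^{-1}(\operatorname{Im}W)^\top .$$

*The resulting preconditioner for $S$ is real, symmetric and positive definite, and the preconditioned condition number is at most $C$.*

Both results are proved in Section 4.5.

### 3.3. The symbol of a triple point

For a subdomain, sector or half-plane $K$, let $D_K(\phi):=\int_K\nabla U\cdot\nabla U$, where $U$ is the finite-energy harmonic extension of the boundary function $\phi$. For a real line load $g$, let $\|g\|_{-1}:=\sup_v\int gv/\|\nabla v\|$. In this subsection the supremum is over functions on $\mathbb R^2$.

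Extend the three subdomains at $\nu$ to infinite sectors $K_i$, and let $\varrho:=|x-\nu|$. Let $\phi=(\phi_{12},\phi_{23},\phi_{31})$ be real $H^1$ functions on the three rays, compactly supported in $0<\varrho<\infty$, and put $\phi_{ji}:=\phi_{ij}$. We write $\phi'=\partial_\varrho\phi$, and $\hat\phi(s)$ for the unitary Fourier transform in $t=\log\varrho$.

Let $\phi^i$ equal $d_{ij}\phi_{ij}$ on one ray of $\partial K_i$ and $-d_{il}\phi_{il}$ on the other. Up to sign, $\phi^i$ is the primitive along $\partial K_i$ of the weighted load $d_i\phi'$. Define

$$\Theta_\omega(s):=s\coth(\omega s)-\frac1\omega,\qquad \mathsf U_{ee}(s):=\frac1{2\pi},\qquad\mathsf U_{ee'}(s):=\frac1{2\pi}\frac{\omega_is}{\sinh\omega_is},$$

where $K_i$ is the sector between the distinct rays $e$ and $e'$. With $b_{ij}^2:=\operatorname{Re}d_{ij}^2$, put

$$\mathcal U_\nu:=\int\hat\phi^*\mathsf U\hat\phi\,ds,\qquad\mathcal E_{i,\nu}:=\sum_{j\ne i}b_{ij}^2\int\Theta_{\omega_i}|\hat\phi_{ij}|^2\,ds .$$

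**Lemma 3.5 (Triple point).**

(a) *We have $\mathcal U_\nu\ge0$ and $\mathcal E_{i,\nu}\ge0$, and*

$$\operatorname{Re}\sum_iD_{K_i}(\phi^i)=\mathcal U_\nu+\sum_i\mathcal E_{i,\nu},\qquad\Big|\sum_iD_{K_i}(\phi^i)\Big|\le C\Big(\mathcal U_\nu+\sum_i\mathcal E_{i,\nu}\Big).$$

(b) *$\mathcal U_\nu+\sum_i\mathcal E_{i,\nu}\simeq\|\phi'\|_{-1}^2$.*

(c) *For each $\delta>0$ there is $\Lambda=\Lambda(\delta)$ such that, for all $v$ on $K_i$,*

$$\Big|\int_{\partial K_i}b_i\phi'v\Big|\le(1+\delta)\,\mathcal E_{i,\nu}^{1/2}\big(\|\nabla v\|^2+\Lambda^2\|v/\varrho\|^2\big)^{1/2}.$$

*Proof.* (a) In log-polar coordinates, $K_i$ is a strip of width $\omega_i$. Its Dirichlet-to-Neumann symbol has diagonal entries $s\coth\omega_is$ and off-diagonal entries $-s/\sinh\omega_is$. Thus $\sum_iD_{K_i}(\phi^i)=\int\hat\phi^*\mathsf P\hat\phi\,ds$, where $\mathsf P$ has the entries

$$d_{ij}^2\,s\coth\omega_is+d_{ji}^2\,s\coth\omega_js\quad\text{(diagonal)},\qquad d_{ij}d_{il}\,\frac{s}{\sinh\omega_is}\quad\text{(off-diagonal)}.$$

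By (3.2),

$$\mathsf P=\mathsf U+\operatorname{diag}\big(d_{ij}^2\Theta_{\omega_i}+d_{ji}^2\Theta_{\omega_j}\big).\tag{3.7}$$

We have $\Theta_{\omega_i}\simeq\vartheta(s):=s^2/(1+|s|)$ and $|d_{ij}|^2\simeq b_{ij}^2$. It therefore remains to show $\mathsf U\succeq0$.

Convexity gives $\omega_i\le\pi$, so the three angles satisfy the triangle inequalities. Choose points $q_e\in\mathbb R^2$ with $|q_e-q_{e'}|=\omega_i|s|$. The function

$$\frac{|q|}{\sinh|q|}=\prod_{n\ge1}\Big(1+\frac{|q|^2}{n^2\pi^2}\Big)^{-1}$$

is positive definite on $\mathbb R^2$, since each factor is a mixture of Gaussians. Hence $\mathsf U\succeq0$.

(b) Let $\mathbf 1=(1,1,1)^\top$. We have $\|\mathsf U-\frac1{2\pi}\mathbf 1\mathbf 1^\top\|\le C\vartheta$, and $\mathsf U\succeq\tau\mathsf U$ for $0<\tau\le1$. Taking $\tau$ small gives

$$\operatorname{Re}\mathsf P\simeq\mathbf 1\mathbf 1^\top+\vartheta I .$$

In log-polar coordinates the plane is a cylinder. If $\varphi_e$ are the directions of the rays, then

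$$\|\phi'\|_{-1}^2=\frac1{2\pi}\int\sum_{n\in\mathbb Z}\frac{s^2}{s^2+n^2}\Big|\sum_e\hat\phi_e\exp(-\mathrm in\varphi_e)\Big|^2ds .$$

The term $n=0$ is $|\mathbf 1^\top\hat\phi|^2$. Any three consecutive values of $n$ give a uniformly invertible Vandermonde matrix. The remaining terms therefore sum to a quantity comparable to $\vartheta|\hat\phi|^2$.

(c) Let $q:=(s^2+\Lambda^2)^{1/2}$. The Neumann-to-Dirichlet symbol of $-\Delta+\Lambda^2$ on a strip of width $\omega$ has largest eigenvalue $q^{-1}\coth(\omega q/2)$. It thus suffices to prove

$$s^2q^{-1}\coth(\omega q/2)\le(1+\delta)^2\Theta_\omega(s)\qquad\text{for }\omega\in[\pi/3,\pi].$$

For $|s|\ge s_0(\delta)$ and large $\Lambda$, this follows from $\Theta_\omega\ge|s|-1/\omega$. For $|s|\le s_0$, the left side is at most $Cs^2/\Lambda$, while $\Theta_\omega\ge cs^2/(1+s_0)$. ∎

**Remark 3.6 (The cancellation).** The identities (3.2) say that $\mathsf P(0)$ has rank one. With real weights, it would be a sum of three nonnegative matrices, each supported on two edges. Such a sum cannot be a positive multiple of $\mathbf 1\mathbf 1^\top$.

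For three equal angles, put $\xi=\cosh(2\pi s/3)$. On the infinite rays, the preconditioned symbol then has the eigenvalues

$$\frac{2(\xi+2)}{3(\xi+1)}\quad\text{and}\quad\frac{2\xi+1}{3(\xi+1)},$$

which lie in $[\frac12,1]$. With the standard weights $\frac12$, the eigenvalues are $1$ and $1+\frac{3}{4(\xi^2-1)}$, and the latter is unbounded as $s\to0$.

## 4. Convergence analysis

The main step is an estimate for the Laplacian. For an interface functional $f$, define $u_f$ and $\hat u_f$ by

$$a(u_f,v)=f(v)\quad\forall v\in V_h,\qquad a(\hat u_f,v)=f(Wv)\quad\forall v\in\widehat V_h,$$

in the complexifications of $V_h$ and $\widehat V_h$, respectively.

**Theorem 4.1 (Scalar estimate).** *Let Assumption 2.1 hold. For all sufficiently large $k$, with a threshold depending only on $c_0$ and the mesh regularity, every real $f\in V_c^\circ$ satisfies*

$$\operatorname{Re}f(Pf)\ge c\|f\|_*^2,\qquad|f(Pf)|\le C\|f\|_*^2,\tag{4.1}$$

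$$\|u_f\|_{L^2}+\|\hat u_f\|_{L^2}\le CHk^{-1/2}\|f\|_* .\tag{4.2}$$

The proof occupies Sections 4.1–4.4. If $kh\ge H$, then $V_c^\circ=\{0\}$. We may therefore scale to $H=1$ and assume $kh<1$. Let $r(x)$ denote the distance from $x$ to the nearest cross point.

### 4.1. Reflection and representation of the residual

Reflect $\Omega$ across its sides to obtain a flat torus made of four copies of $\Omega$. Extend the mesh and the weights evenly, and extend $f$ oddly.

By (A2), a boundary subdomain merges with its mirror images into a convex polygon. An edge that reaches $\partial\Omega$ merges with its image into an edge with $2k$ parts and constant weights. At mirrored cross points, the weights have the form (3.1) with the opposite cyclic order.

The extended $f$ still vanishes at the nodes with $r\le kh$. It also annihilates the piecewise affine functions on each edge, because it sees only their odd parts. Its norm $\|f\|_*$ is doubled. In Sections 4.1–4.3 we work on the torus, and $\|\cdot\|_{-1}$ refers to the torus unless the plane is specified.

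For each node $x$ of an edge, choose an interval $J_x$ with endpoint $x$ and length $\simeq h$ that lies in one mesh edge and in one part. Let $\psi_x$ be the quadratic polynomial on $J_x$, extended by zero, such that $\int\psi_xq=q(x)$ for all quadratics $q$. Then $\|\psi_x\|_{L^2}^2\le C/h$.

Let $I_h$ be a Scott–Zhang operator [22], on the torus or on one subdomain, with $(I_hv)(x)=\int\psi_xv$ at these nodes. The usual local argument gives

$$\|\nabla I_hv\|\le C_I\|\nabla v\|,\qquad\|v-I_hv\|\le Ch\|\nabla v\|.\tag{4.3}$$

We represent $f$ by $g:=\sum_xf_x\psi_x\in L^2(\Gamma)$.

**Lemma 4.2 (Representation).**

(a) *The function $g$ is supported in $\{r\ge kh/2\}$. On each edge it is orthogonal to the continuous functions that are affine on the parts, and in particular to $1$ and $d_i$. Moreover,*

$$\int_{\partial\Omega_i}d_igv=\sum_{x\in\partial\Omega_i}f_xd_i(x)v(x)\qquad\forall v\in V_{i,h}.$$

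(b) *$h\|g\|_{L^2(\Gamma)}^2\le C\sum_xf_x^2\le C\|f\|_*^2$ and $\|g\|_{-1}\simeq\|f\|_*$.*

(c) *On each edge, let $F$ be the primitive of $g$ that vanishes at the endpoints. Then $\|F\|:=\|F\|_{L^2(\Gamma)}\le Ck^{-1/2}\|f\|_*$.*

*Proof.* (a) This follows from the choice of $\psi_x$, since $d_iv$ is quadratic on $J_x$.

(b) The first inequality follows from the bound on $\psi_x$. For the second, test $f$ with the finite element function whose nodal values are $f_x$ on $\Gamma$ and zero elsewhere. The norm equivalence follows from $\int_\Gamma gv=f(I_hv)$ and (4.3).

(c) On each edge, choose $v$ with $v'=F$, and let $\zeta$ be its interpolant at the endpoints of the parts. Then $v-\zeta$ vanishes at the cross points, and

$$\|v-\zeta\|\le Ck^{-1}\|F\|,\qquad\|(v-\zeta)'\|\le\|F\|.$$

By Lemma A.1(a), its piecewise harmonic extension has energy at most $Ck^{-1}\|F\|^2$. Hence

$$\|F\|^2=-\int_\Gamma g(v-\zeta)\le Ck^{-1/2}\|g\|_{-1}\|F\|.\qquad∎$$

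### 4.2. A Gårding inequality in function space

Let $u_i\in H^1(\Omega_i)$ be the complex harmonic function with mean zero and $\partial_nu_i=d_ig$. The continuous counterpart of $f(Pf)$, without primal constraints, is

$$\mathfrak p(g):=\sum_ia_i(u_i,u_i).$$

**Proposition 4.3 (Gårding inequality).** *There are numbers $\mathcal U,\mathcal E\ge0$, depending on $g$, with the following properties.*

(a) *$|\operatorname{Re}\mathfrak p(g)-\mathcal U-\mathcal E|\le C\|F\|^2$ and $|\mathfrak p(g)|\le C(\mathcal U+\mathcal E+\|F\|^2)$.*

(b) *$\mathcal U+\mathcal E+\|F\|^2\simeq\|g\|_{-1}^2+\|F\|^2$.*

(c) *For every $\delta>0$ and every $v=(v_i)\in\prod_iH^1(\Omega_i)$,*

$$\Big|\sum_i\int_{\partial\Omega_i}b_igv_i\Big|\le\big((1+\delta)\mathcal E^{1/2}+C\|F\|\big)\big(\|\nabla v\|+C_\delta\|v/r\|\big).$$

*In addition, $\sum_i\|u_i\|_{L^2(\partial\Omega_i)}^2\le C\|F\|^2$.*

*Proof. Step 1: Passage to primitives.* Let $F_i=\pm F$ be the primitive of $g$ in the counterclockwise direction on $\partial\Omega_i$. It vanishes near the cross points. A primitive of $d_ig$ is

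$$\Psi_i=d_iF_i-R_i,\qquad R_i'=d_i'F_i,$$

where the derivatives are taken edge by edge. The function $R_i$ is single-valued because $\int d_ig=0$. It can be chosen with $\|R_i\|_{H^1(\partial\Omega_i)}\le C\|F_i\|$.

Lemma A.1(c) gives the last assertion of the proposition, and also $a_i(u_i,u_i)=D_{\Omega_i}(\Psi_i)$. By Lemma A.1(a),

$$\mathfrak p(g)=\sum_iD_{\Omega_i}(d_iF_i)+O(\|F\|^2).$$

*Step 2: Localization.* Choose smooth functions $\chi_0$ and $\chi_\mu$, where $\mu$ runs over the cross points and the edges. We require $\chi_0^2+\sum_\mu\chi_\mu^2=1$, with bounded overlap and bounded first and second derivatives, and the following supports:

- $\chi_0$ vanishes near $\Gamma$;
- $\chi_\nu$ is supported in a disc around $\nu$ that meets $\Gamma$ only in the adjacent thirds of the three edges at $\nu$;
- $\chi_e$ is supported in a thin rectangle along $e$ that meets no other edge.

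Let $K_{i,\mu}\supset\Omega_i$ be the tangent sector or half-plane at $\mu$. Lemma A.1(d) gives

$$\mathfrak p(g)=\sum_{i,\mu}D_{K_{i,\mu}}(\chi_\mu d_iF_i)+O(\|F\|^2).\tag{4.4}$$

Put $g_\mu:=(\chi_\mu F)'$. Since $\sum_\mu\chi_\mu\chi_\mu'=0$ on $\Gamma$, we have $g=\sum_\mu\chi_\mu g_\mu$.

At a cross point $\nu$, the terms of (4.4) are those of Lemma 3.5 with $\phi=\chi_\nu F$, oriented away from $\nu$. This defines $\mathcal U_\nu$ and $\mathcal E_{i,\nu}$.

For an edge $e$, put $\phi=\chi_eF$. The half-plane energy is

$$D(\phi)=\frac1{2\pi}\iint\frac{(\phi(x)-\phi(x'))^2}{(x-x')^2}\,dx\,dx'.$$

For $e\subset\partial\Omega_i$, set $\mathcal E_{i,e}:=D(b_i\phi)$. Expanding the squares gives

$$\operatorname{Re}D(d_i\phi)-D(b_i\phi)=\frac1{2\pi}\iint\phi(x)\phi(x')\,\frac{\operatorname{Re}(d_i(x)-d_i(x'))^2-(b_i(x)-b_i(x'))^2}{(x-x')^2}\,dx\,dx'.$$

This is $O(\|\phi\|^2)$, because $d_i$ and $b_i$ are Lipschitz. Lipschitz functions are multipliers on $H^{1/2}(\mathbb R)$, and $b_i\simeq1$. Therefore

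$$|D(d_i\phi)|\le C(\mathcal E_{i,e}+\|\phi\|^2),\qquad\mathcal E_{i,e}+\|\phi\|^2\simeq D(\phi)+\|\phi\|^2 .$$

With $\mathcal U:=\sum_\nu\mathcal U_\nu$ and $\mathcal E:=\sum_{i,\mu}\mathcal E_{i,\mu}$, part (a) follows.

*Step 3: Norm equivalence.* Let $A:=\sum_\mu\|g_\mu\|_{-1}^2$, with each norm taken in the plane. For an edge, $\|g_e\|_{-1}^2=\frac12D(\phi)$. Together with Lemma 3.5(b), this gives

$$\mathcal U+\mathcal E+\|F\|^2\simeq A+\|F\|^2 .$$

Let $v_\mu$ be the Riesz representative of $g_\mu$. Normalize it to have mean zero on a disc of radius $2$ containing $\operatorname{supp}\chi_\mu$. The Poincaré and trace inequalities give

$$A=\int_\Gamma g\sum_\mu\chi_\mu v_\mu+\sum_\mu\int_\Gamma\chi_\mu'Fv_\mu\le C(\|g\|_{-1}+\|F\|)A^{1/2}.$$

Conversely, $g=\sum_\mu(\chi_\mu^2F)'$, and each summand has integral zero. If $\bar v_\mu$ denotes the mean of $v$ on the same disc, then

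$$\int_\Gamma gv=\sum_\mu\int_\Gamma(\chi_\mu g_\mu+\chi_\mu'\chi_\mu F)(v-\bar v_\mu)\le C(A^{1/2}+\|F\|)\|\nabla v\|.$$

This proves (b).

*Step 4: Proof of* (c). Write the left side as $\sum_{i,\mu}\int b_ig_\mu\,\chi_\mu v_i$. For the cross points we use Lemma 3.5(c). For an edge, $b_ig_e=(b_i\phi)'-b_i'\phi$, so its term is at most

$$\big(\mathcal E_{i,e}^{1/2}+C\|\phi\|\big)\|\nabla(\chi_ev_i)\| .$$

Now apply the Cauchy–Schwarz inequality, together with

$$\sum_\mu\|\nabla(\chi_\mu v)\|^2\le\|\nabla v\|^2+C\|v\|^2,\qquad\sum_\nu\frac{\chi_\nu^2}{|x-\nu|^2}\le\frac1{r^2},\qquad r\le C.\qquad∎$$

By Lemma 4.2(b) and (c), the proposition implies $|\mathfrak p(g)|\le C\|g\|_{-1}^2$. The preconditioner is thus bounded on these loads already at the continuous level.

### 4.3. The discrete Neumann problems

Let $u_{i,h}$ be the mean-zero Galerkin approximation of $u_i$, and put $\mathfrak p_h:=\sum_ia_i(u_{i,h},u_{i,h})$. The real and imaginary parts of the error $u_i-u_{i,h}$ lie in

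$$Z_i:=\Big\{w\in H^1(\Omega_i):\ \int_{\Omega_i}w=0,\ \ a_i(w,V_{i,h})=0\Big\}.$$

The Aubin–Nitsche argument and the trace inequality (A.1) give

$$\|w\|_{L^2(\Omega_i)}\le Ch\|\nabla w\|,\qquad\|w\|_{L^2(\partial\Omega_i)}\le Ch^{1/2}\|\nabla w\|\qquad\forall w\in Z_i.\tag{4.5}$$

For real $\ell\in L^2(\partial\Omega_i)$, set $|\ell|_i:=\sup_{w\in Z_i}\int\ell w/\|\nabla w\|$. By (4.5), $|\ell|_i\le Ch^{1/2}\|\ell\|_{L^2}$.

Galerkin orthogonality and Lemma 4.2(b) then give

$$\operatorname{Re}\mathfrak p_h=\operatorname{Re}\mathfrak p(g)-\sum_i\big(|g\operatorname{Re}d_i|_i^2-|g\operatorname{Im}d_i|_i^2\big),\qquad|\mathfrak p_h-\mathfrak p(g)|\le C\|f\|_*^2.\tag{4.6}$$

The discretization error is of the same order as $\mathfrak p(g)$. The next proof shows that it removes at most a fixed fraction of $\mathcal E$.

**Proposition 4.4 (Discrete coercivity).** *For large $k$, $\operatorname{Re}\mathfrak p_h\ge c\|f\|_*^2$ and $|\mathfrak p_h|\le C\|f\|_*^2$.*

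*Proof.* By Proposition 4.3 and Lemma 4.2, $\mathcal U+\mathcal E\le C\|f\|_*^2$. The upper bound follows from (4.6).

*Step 1: Combining the real and imaginary parts.* On $\partial\Omega_i\cap\{r\ge kh/2\}$, put $\eta_1:=\operatorname{Im}d_i/\operatorname{Re}d_i$. Points of this set on different edges are at least $ckh$ apart. Hence $\eta_1$ extends to $\Omega_i$ with $|\eta_1|\le0.998$ and $|\nabla\eta_1|\le C/(kh)$.

The function $\eta_2:=(1-\eta_1^2)^{1/2}$ obeys the same gradient bound. On the support of $g$,

$$\operatorname{Re}d_i=\eta_1\operatorname{Im}d_i+\eta_2b_i .$$

Let $w\in Z_i$ with $\|\nabla w\|=1$. Lemma A.2 provides $w_1,w_2\in Z_i$ such that

$$\|\nabla w_j\|\le\|\nabla(\eta_jw)\|,\qquad\|w_j-\eta_jw\|_{L^2(\partial\Omega_i)}\le Ck^{-1/6}h^{1/2}.$$

Since $\eta_1^2+\eta_2^2=1$, (4.5) gives $\|\nabla w_1\|^2+\|\nabla w_2\|^2\le1+Ck^{-2}$. Therefore

$$\int_{\partial\Omega_i}gw\operatorname{Re}d_i\le(1+Ck^{-2})\big(|g\operatorname{Im}d_i|_i^2+|b_ig|_i^2\big)^{1/2}+Ck^{-1/6}h^{1/2}\|g\|_{L^2(\partial\Omega_i)}.$$

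Take the supremum over $w$, square, and sum over $i$. With Lemma 4.2(b), this yields

$$\sum_i\big(|g\operatorname{Re}d_i|_i^2-|g\operatorname{Im}d_i|_i^2\big)\le\sum_i|b_ig|_i^2+Ck^{-1/6}\|f\|_*^2.\tag{4.7}$$

*Step 2: A strict contraction.* Let $w\in\prod_iZ_i$ with $\|\nabla w\|=1$. With $I_h$ acting on each subdomain separately, put

$$\tau:=C_I^{-2},\qquad v:=\frac{w+\tau I_hw}{1+\tau}.$$

Because $a(w,I_hw)=0$, (4.3) and (4.5) give

$$\|\nabla v\|\le\theta:=(1+\tau)^{-1/2}<1,\qquad\|v\|\le Ch .$$

For every node $x$ of an edge, $\int\psi_x(w-v)=0$. On $J_x$ we may therefore replace $b_i$ by $b_i-b_i(x)=O(h)$. Since $\sum_i\|w-v\|^2_{L^2(\partial\Omega_i)}\le Ch$, we obtain

$$\Big|\sum_i\int_{\partial\Omega_i}b_ig(w-v)\Big|\le Ch\Big(\sum_xf_x^2\Big)^{1/2}\le Ck^{-1}\|f\|_* .$$

Let $\xi$ be a cutoff with $\xi=0$ for $r\le kh/4$, $\xi=1$ for $r\ge kh/2$, and $|\nabla\xi|\le4/(kh)$. Then $\xi=1$ on the support of $g$, and

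$$\|\nabla(\xi v)\|\le\theta+C/k,\qquad\|\xi v/r\|\le C/k .$$

Fix $\delta$ so that $\theta_1:=(1+\delta)\theta<1$. Apply Proposition 4.3(c) to $\xi v$ and take the supremum over $w$. Using Lemma 4.2(c), we find

$$\sum_i|b_ig|_i^2\le\theta_1^2\,\mathcal E+Ck^{-1/2}\|f\|_*^2.\tag{4.8}$$

*Step 3: Conclusion.* By (4.6)–(4.8), Proposition 4.3(a) and (b), and Lemma 4.2,

$$\operatorname{Re}\mathfrak p_h\ge(1-\theta_1^2)(\mathcal U+\mathcal E)-Ck^{-1/6}\|f\|_*^2\ge(c-Ck^{-1/6})\|f\|_*^2.\qquad∎$$

### 4.4. The primal constraints

*Proof of Theorem 4.1.* By Lemma 4.2(a) and uniqueness, the family $\tilde u:=(u_{i,h})$ is odd under the reflections. Its restriction to $\Omega$ therefore vanishes on $\partial\Omega$ and satisfies

$$a(\tilde u,v)=f(Wv)\quad\forall v\in\textstyle\prod_iV_{i,h},\qquad a(\tilde u,\tilde u)=\tfrac14\mathfrak p_h .$$

Proposition 4.3, (4.5) and Lemma 4.2 give

$$\sum_i\|\tilde u\|_{L^2(\partial\Omega_i)}^2\le Ck^{-1}\|f\|_*^2,\qquad\|\nabla\tilde u\|\le C\|g\|_{L^2(\Gamma)}\le Ch^{-1/2}\|f\|_*.\tag{4.9}$$

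The function $\hat u_f$ is the $a$-orthogonal projection of $\tilde u$ onto $\widehat V_h$. Subtracting from $\tilde u$ interpolated bump functions that carry its edge means produces an element of $\widehat V_h$. By (4.9), these bumps have energy at most $Ck^{-1}\|f\|_*^2$. Hence

$$\|\nabla(\tilde u-\hat u_f)\|\le Ck^{-1/2}\|f\|_*.\tag{4.10}$$

Since

$$f(Pf)=a(\hat u_f,\hat u_f)=a(\tilde u,\tilde u)-a(\tilde u-\hat u_f,\tilde u-\hat u_f),$$

Proposition 4.4 gives (4.1) for large $k$.

To prove (4.2), let $q\in L^2(\Omega)$ with $\|q\|=1$. Let $z\in H^2\cap H_0^1$ solve $-\Delta z=q$, so that $|z|_{H^2}\le C$. With $\Pi_h$ the nodal interpolant,

$$\int_\Omega\hat u_fq=a(\hat u_f,z-\Pi_hz)+f(\Pi_hz)-\sum_e\int_e\partial_nz\,[\hat u_f].$$

We bound the three terms in turn.

- By (4.9) and $h<1/k$, the first term is at most $Ck^{-1/2}\|f\|_*$.
- For the second, extend $z$ oddly, so that $4f(\Pi_hz)=-\int F(\Pi_hz)'$ on the torus. On each edge $F$ has mean zero, and $(\Pi_hz)'$ is the piecewise constant projection of $z'$. Subtracting edgewise constants bounds this term by $C\|F\|\,|z|_{H^2}\le Ck^{-1/2}\|f\|_*$.
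- The jump $[\hat u_f]$ has mean zero on each edge. By (4.9), (4.10) and the Poincaré and trace inequalities, $\|[\hat u_f]\|_{L^2(\Gamma)}\le Ck^{-1/2}\|f\|_*$. Subtracting edgewise constants from $\partial_nz$ gives the same bound for the third term.

The argument for $u_f$ is the same, with no jumps and with $\|\nabla u_f\|=\|f\|_*$. Undoing the scaling gives (4.2). ∎

### 4.5. The lower-order terms

*Proof of Theorem 3.3. Step 1: Comparison with the principal part.* Put $\varepsilon:=C(\kappa+\sigma)H^2/k$. We claim that, for $f,f'\in X_c^\circ$,

$$|\operatorname{Im}f'(\mathcal P_Wf-Pf)|+|\operatorname{Im}f'(\mathcal S_\Gamma^{-1}f-S^{-1}f)|\le\varepsilon\|f\|_*\|f'\|_*.\tag{4.11}$$

We prove the bound for the first term. The second is treated identically, with $V_h$ in place of $\widehat V_h$.

Define $u_f^\sigma$ as $\hat u_f$, with $a_\sigma$ in place of $a$. Then $a(u_f^\sigma-\hat u_f,v)=-\sigma M(u_f^\sigma,v)$. Testing with the conjugate of $u_f^\sigma-\hat u_f$ gives $\|u_f^\sigma\|_M\le\|\hat u_f\|_M$. Testing with $\hat u_{f'}$ gives

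$$|f'(W(u_f^\sigma-\hat u_f))|\le C\sigma\|\hat u_f\|_{L^2}\|\hat u_{f'}\|_{L^2}.$$

Next, let $z$ solve $\mathcal K(z,v)=\operatorname{Im}f(Wv)$ on $\widehat V_h+\mathrm i\widehat V_h$, so that $\mathcal P_Wf=Wz$. Put $w:=z-u_f^\sigma$. By (2.2),

$$\operatorname{Im}a_\sigma(w,v)=-B(z,v).$$

Taking $v=\bar w$ shows that $z$ and $w$ are orthogonal in the semi-inner product $(z,w)_B:=B(z,\bar w)$, which is nonnegative by (2.1). Hence $\|z\|_B\le\|u_f^\sigma\|_B$. Taking $v=u_{f'}^\sigma$ gives

$$|\operatorname{Im}f'(Ww)|\le\|u_f^\sigma\|_B\|u_{f'}^\sigma\|_B\le C\kappa\|\hat u_f\|_{L^2}\|\hat u_{f'}\|_{L^2}.$$

Now (4.2), applied to real and imaginary parts, proves (4.11).

*Step 2: Field of values.* By (3.3), $T$ is the identity on $\mathcal S_\Gamma X_c$ and maps $X_c^\circ$ into itself. Moreover,

$$f'(\mathcal S_\Gamma^{-1}Tf)=f'(\mathcal P_Wf)\qquad\forall f,f'\in X_c^\circ .$$

Apply (4.11) to $f$ and to $Tf$, with $\mathrm i\overline{f'}$ in place of $f'$. This gives

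$$\big|(Tf,f')_*-\operatorname{Re}\overline{f'}(Pf)\big|\le\varepsilon\big(\|Tf\|_*+\|f\|_*\big)\|f'\|_*.\tag{4.12}$$

Write $f=f_1+\mathrm if_2$ with $f_1,f_2$ real. Since $P$ is symmetric,

$$\bar f(Pf)=f_1(Pf_1)+f_2(Pf_2).$$

By (4.1) and polarization, $\operatorname{Re}\bar f(Pf)\ge c\|f\|_*^2$ and $|\overline{f'}(Pf)|\le C\|f\|_*\|f'\|_*$. Condition (3.4) gives $\varepsilon\le C/k_0$. For large $k_0$, choosing first $f'=Tf$ and then $f'=f$ in (4.12) proves (3.5).

*Step 3: GMRES.* The initial residual lies in $X_c^\circ$. On that space, (3.5) gives

$$\|I-(c_*/C_*^2)T\|_*^2\le1-c_*^2/C_*^2 .$$

The minimization property of GMRES now yields (3.6), as in [9]. ∎

*Proof of Corollary 3.4.* The spaces $SV_c$ and $V_c^\circ$ are complementary. They are orthogonal both for $S^{-1}$ and for the balanced preconditioner. On $SV_c$ the two quadratic forms agree. On $V_c^\circ$ they are equivalent by (4.1). ∎

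**Remark 4.5 (Choice of inner product).** Step 3 shows that damped Richardson iteration, which needs no inner product, also satisfies (3.6). On $X_c^\circ$ we have

$$c|f|_{\ell^2}\le\|f\|_*\le C(H/h)^{1/2}|f|_{\ell^2},$$

by Lemma 4.2(b) and the vanishing edge means of $g$. Euclidean GMRES therefore has the same rate, with a prefactor $C(H/h)^{1/2}$.

## 5. Lower bounds

We now drop (A3) and show that Corollary 3.4 fails without indefinite local forms, and also without triple points. The first statement extends the sharpness results of [3, 4] to arbitrary local scalings and coarse spaces.

A real quadratic form $Q_i$ on interface functionals is called *local* if $Q_i(f)$ depends only on the coefficients $f_x$ with $x\in\partial\Omega_i$.

**Theorem 5.1 (Lower bound).** *Assume (A1) and (A2). Let $\mathcal V$ be a nonempty set of cross points, no two of which lie on the same subdomain. Let $Y$ be a space of real interface functionals of codimension at most $n|\mathcal V|$, with $n$ a nonnegative integer. Let $Q=\sum_iQ_i$ be a sum of local forms such that, for some $0<\lambda_0\le\lambda_1$,*

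$$\lambda_0\|f\|_*^2\le Q(f)\le\lambda_1\|f\|_*^2\qquad\forall f\in Y.$$

*Suppose that one of the following holds:*

(a) *every $Q_i$ is nonnegative;*

(b) *at least four subdomains meet at every point of $\mathcal V$.*

*Then $\lambda_1/\lambda_0\ge c\log^2(H/h)/(1+n)^2$.*

*Proof. Step 1: Test functionals.* At each $\nu\in\mathcal V$, choose three distinct edges $e_1,e_2,e_3$. In case (b), choose $e_1$ and $e_2$ so that they have no subdomain in common.

Let $r_j:=8^{-j}c_1H$, with $c_1$ so small that the discs of radius $r_0$ around the cross points are disjoint and lie in $\Omega$. Let $J$ be the largest index with $r_J\ge4h$, so that $J\ge c\log(H/h)-C$. If $J<3n+1$, the claim follows from $\lambda_1/\lambda_0\ge1$. Assume $J\ge 3n+1$.

For real coefficients $\mathbf c=(c_{\nu,j})$ and $l=1,2,3$, define

$$f^l(v):=\sum_{\nu\in\mathcal V}\sum_{j=1}^Jc_{\nu,j}\cdot\big(\text{mean of $v$ over }\{x\in e_l:\ 2r_j\le|x-\nu|\le3r_j\}\big).$$

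Restrict each sequence $(c_{\nu,j})_j$ to the span of the vectors $(\sin(\pi mj/(J+1)))_j$ with $1\le m\le3n+1$. This leaves $(3n+1)|\mathcal V|$ free parameters. Hence there is $\mathbf c\neq0$ with $f^1,f^2,f^3\in Y$.

*Step 2: Their norms.* The annuli $A_{\nu,j}:=\{r_j\le|x-\nu|\le4r_j\}$ are disjoint. The scale-invariant Poincaré and trace inequalities on them give

$$\|f^l-f^{l'}\|_*\le C|\mathbf c|.\tag{5.1}$$

Put $c_{\nu,0}=c_{\nu,J+1}=0$. Near each $\nu$, consider the radial function that equals $c_{\nu,j}$ on $A_{\nu,j}$, is affine in the radius between consecutive annuli, and vanishes for $|x-\nu|\ge r_0$ and for $|x-\nu|\le r_J/2$. Let $v$ be the nodal interpolant of the sum of these functions. Then $f^l(v)=|\mathbf c|^2$, and

$$\|\nabla v\|^2\le C\sum_{\nu,j}(c_{\nu,j+1}-c_{\nu,j})^2\le C\frac{(1+n)^2}{J^2}|\mathbf c|^2 .$$

Consequently,

$$\|f^1+f^2\|_*,\ \ \|f^1+f^2+f^3\|_*\ \ge\ \frac{cJ}{1+n}|\mathbf c|.\tag{5.2}$$

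*Step 3: Locality.* In case (b), each subdomain boundary misses the support of $f^1$ or that of $f^2$. Hence

$$Q(f^1+f^2)=Q(f^1-f^2).$$

In case (a), put $f:=f^1+f^2+f^3$. Each $\partial\Omega_i$ misses the support of some $f^l$, and for this $l$ we have $Q_i(f)=Q_i(f-3f^l)$. By nonnegativity,

$$Q(f)\le\sum_{l=1}^3Q(f-3f^l).$$

In both cases, (5.1) and (5.2) give $c\lambda_0J^2/(1+n)^2\le C\lambda_1$. ∎

Call a scaling *subdomain-local* if $Wv=\sum_iD_iv_i$, where each $D_i$ is linear and produces vectors supported on $\partial\Omega_i$. Nodal and deluxe scalings are of this form.

**Corollary 5.2 (BDDC).** *Assume (A1) and (A2). Consider BDDC for the Laplacian with a subdomain-local scaling, and with at most $nN$ primal constraints and balancing functions in total. Suppose that the scaling is real, or that it is complex and at least four subdomains meet at every cross point.*

*If the preconditioner built from $\operatorname{Re}(W\widehat S^{-1}W^\top)$ is positive definite, then the preconditioned condition number is at least $c\log^2(H/h)/(1+n)^2$.*

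*Proof.* By the two-level additive form of BDDC [1, Section 4.4], the quadratic form of $\operatorname{Re}(W\widehat S^{-1}W^\top)$ is a sum of local forms and a coarse term of rank $O(nN)$. For a real scaling, the local forms are nonnegative.

Let $Y$ consist of the functionals in the kernel of the coarse term that annihilate the balancing space. A maximal admissible set $\mathcal V$ has $|\mathcal V|\ge cN$. Now apply Theorem 5.1. ∎

## 6. Conclusion

Indefiniteness, which is usually an obstacle in the analysis of optimality systems, can be used to improve BDDC. At a triple point, the weights (3.1) mix the state and the adjoint so that the singular contributions of the three Neumann problems cancel.

Under Assumption 2.1, the balanced method has a GMRES rate free of $\log(H/h)$. The averaging is pointwise, and the size of the coarse space does not grow as $h\to0$. For the Laplacian, a bounded condition number requires at least $c\log(H/h)$ coarse functions per subdomain if the subdomain-local scaling is real, or if the partition is Cartesian.

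Several questions remain. We have not determined the smallest admissible $k$, nor the values of $H/h$ at which the new weights outperform the standard ones. We do not know whether the $62^\circ$ condition can be removed. General polygons, Neumann control and three dimensions are not covered.

## Appendix A. Auxiliary estimates on convex polygons

Throughout, $\Omega_i$ is a convex polygon of diameter at most $2$ that contains a disc of radius $c_0$. We use three standard facts.

- Solutions of the Poisson equation on a convex polygon, with homogeneous Dirichlet or Neumann data, satisfy $|z|_{H^2}\le\|\Delta z\|_{L^2}$ [10].
- A harmonic function $U\in H^1(\Omega_i)$ has normal derivative in $L^2(\partial\Omega_i)$ if and only if its trace lies in $H^1(\partial\Omega_i)$. In that case, the Rellich identity shows that the normal and tangential derivatives have comparable $L^2$ norms [12], [18, Theorem 4.24].
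- Every $v\in H^1(\Omega_i)$ satisfies

$$\|v\|_{L^2(\partial\Omega_i)}^2\le C\|v\|_{L^2(\Omega_i)}\|v\|_{H^1(\Omega_i)}.\tag{A.1}$$

### A.1. Harmonic functions

**Lemma A.1.** *Let $\phi,\Psi\in H^1(\partial\Omega_i)$, and let $U$ be the harmonic extension of $\phi$. Norms of boundary functions are taken in $L^2(\partial\Omega_i)$.*

(a) *The bilinear form associated with $D_{\Omega_i}$ satisfies $|D_{\Omega_i}(\phi,\Psi)|\le C\|\phi\|\,\|\Psi'\|$.*

(b) *$\|U\|_{L^2(\Omega_i)}\le C\|\phi\|$.*

(c) *The mean-zero harmonic function $u$ with $\partial_nu=\Psi'$ satisfies $a_i(u,u)=D_{\Omega_i}(\Psi)$ and $\|u\|_{L^2(\partial\Omega_i)}\le C\|\Psi\|$.*

(d) *For the partition of unity in the proof of Proposition 4.3,*

$$\Big|D_{\Omega_i}(\phi)-\sum_\mu D_{K_{i,\mu}}(\chi_\mu\phi)\Big|\le C\|\phi\|^2 .$$

*Proof.* By polarization, it suffices to treat real functions.

(a) Use Green's formula and the Rellich estimate.

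(b) Let $z\in H^2\cap H^1_0$ solve $-\Delta z=U$. Then $\|U\|^2=-\int_{\partial\Omega_i}\phi\,\partial_nz\le C\|\phi\|\,\|U\|$.

(c) Up to sign, $u$ is a harmonic conjugate of the extension of $\Psi$. This gives the identity.

For $q\in L^2(\partial\Omega_i)$ with mean zero, let $z$ be harmonic with $\partial_nz=q$. Then

$$\int uq=\int\Psi'z=-\int\Psi z'\le C\|\Psi\|\,\|q\| .$$

This bounds $u$ on the boundary up to a constant. The constant is controlled by (b), because $u$ has mean zero.

(d) Summing over all members $\chi$ of the partition of unity, including $\chi_0$, we have

$$\sum_\chi\|\nabla(\chi U)\|^2=\|\nabla U\|^2+\sum_\chi\|U\nabla\chi\|^2 .$$

Since $U$ is harmonic and $\chi_0$ vanishes near the boundary, $\|\nabla(\chi_0U)\|=\|U\nabla\chi_0\|$.

Extend $\chi_\mu U$ by zero to $K=K_{i,\mu}$. For $w\in C_c^\infty(K)$, integration by parts and Hardy's inequality give

$$\int_K\nabla(\chi_\mu U)\cdot\nabla w=\int_KU\,(2\nabla\chi_\mu\cdot\nabla w+w\Delta\chi_\mu)\le C\|U\|_{L^2(\Omega_i)}\|\nabla w\| .$$

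Thus the energy projection of $\chi_\mu U$ onto the functions with zero trace has norm at most $C\|U\|$. By Pythagoras' theorem,

$$0\le\|\nabla(\chi_\mu U)\|^2-D_K(\chi_\mu\phi)\le C\|U\|^2 .$$

Summing over $\mu$ and using (b) completes the proof. ∎

### A.2. Multiplication of Galerkin errors

**Lemma A.2.** *Let $kh\le1$, and let $\eta$ be a real Lipschitz function on $\Omega_i$ with $|\eta|\le1$ and $|\nabla\eta|\le C/(kh)$. For each $w\in Z_i$ with $\|\nabla w\|=1$, there is $w^\eta\in Z_i$ such that*

$$\|\nabla w^\eta\|\le\|\nabla(\eta w)\|,\qquad\|w^\eta-\eta w\|_{L^2(\partial\Omega_i)}\le Ck^{-1/6}h^{1/2}.$$

*Proof. Step 1: Weighted orthogonality.* We first show that

$$\Big|\int_{\Omega_i}\eta\,\nabla w\cdot\nabla v\Big|\le Ck^{-1/3}\qquad\text{for }v\in V_{i,h},\ \|\nabla v\|=1.\tag{A.2}$$

We may assume that $v$ has mean zero. Put $\rho:=k^{2/3}h$. Extend $v$ boundedly to $H^1(\mathbb R^2)$ and mollify at scale $\rho$ to obtain $\bar v$. Then

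$$\|v-\bar v\|\le C\rho,\qquad\|\nabla\bar v\|\le C,\qquad|\bar v|_{H^2}\le C/\rho,\qquad\|\nabla\bar v\|_{L^2(\partial\Omega_i)}\le C\rho^{-1/2},$$

where the last bound follows from (A.1). Integrating by parts and using (4.5), we obtain

$$\Big|\int\eta\,\nabla w\cdot\nabla\bar v\Big|\le C\big(h/\rho+1/k+(h/\rho)^{1/2}\big)\le Ck^{-1/3}.$$

Since $\|\nabla(\bar v-\Pi_h\bar v)\|\le Ch/\rho$, the same bound holds with $\Pi_h\bar v$ in place of $\bar v$.

The remainder $v':=v-\Pi_h\bar v\in V_{i,h}$ satisfies $\|v'\|\le C\rho$. On each triangle, $\eta$ differs from a constant by at most $C/k$. The inverse inequality therefore gives

$$\|\eta\nabla v'-\nabla\Pi_h(\eta v')\|\le\frac{C}{kh}\|v'\|\le Ck^{-1/3}.$$

Because $a_i(w,\Pi_h(\eta v'))=0$, this proves (A.2).

*Step 2: Construction.* Let $v\in V_{i,h}$ be the Ritz projection of $\eta w$ with the same mean, and set $w^\eta:=\eta w-v\in Z_i$. Then $\|\nabla w^\eta\|\le\|\nabla(\eta w)\|\le C$. By (A.2) and (4.5),

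$$\|\nabla v\|^2=\int\eta\,\nabla w\cdot\nabla v+\int w\,\nabla\eta\cdot\nabla v\le Ck^{-1/3}\|\nabla v\| .$$

Also $\|v\|\le\|w\|+\|w^\eta\|\le Ch$, by (4.5). Hence (A.1) gives

$$\|v\|_{L^2(\partial\Omega_i)}^2\le Ch\,(h+k^{-1/3})\le Ck^{-1/3}h.\qquad∎$$
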